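\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\PCTL}{\ensuremath{\mathsf{PCTL}}}
\newcommand{\PCTLS}{\ensuremath{\mathsf{PCTL}^*}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Prob}{\mathit{Prob}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}

\title{Two Outcomes or Three: When \PCTLS{} Equivalence\\ of Probabilistic Automata Can Be Decided}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Zhang, Godskesen and Nielson introduced bisimulations for \PCTL{} and \PCTLS{} equivalence of probabilistic automata (PAs), with the aim of constructing minimal quotients, and left decision algorithms open. We show that, for finite PAs with rational probabilities, the answer for \PCTLS{} depends on the number of outcomes of a transition. If every transition leaving a nondeterministic state has at most two outcomes, then \PCTLS{} equivalence is decidable and the minimal quotient is computable. This covers all interleavings of finite processes that toss biased coins, a class on which the equivalence is still strictly coarser than probabilistic bisimilarity. With three outcomes the equivalence is undecidable. We then show that on general PAs no compromise is possible: every relation between \PCTLS{} equivalence and \PCTL{} equivalence is undecidable, already on PAs with 13 states. Moreover, every reduction algorithm that preserves \PCTL{} returns arbitrarily large automata on some inputs whose \PCTLS{} quotient has 13 states.
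\end{abstract}

\section{Introduction}

Probabilistic automata (PAs)~\cite{SL} combine nondeterministic and random choice. Their properties are commonly written in \PCTL{} or \PCTLS{}~\cite{HJ,Aziz,BdA}. Before model checking a large automaton, one would like to merge all states that no formula tells apart. Probabilistic bisimilarity $\sim_{\mathsf P}$ merges states safely and is computable in polynomial time~\cite{CS}, but it separates some states that satisfy the same formulas. Segala~\cite{Segala} asked for completeness results. Song, Zhang, Godskesen and Nielson~\cite{SZGN} responded with one relation for each logic, defined as the intersection of an infinite chain of $i$-depth bisimulations. They did not give a way to compute these relations.

Their example shows where the difficulty lies. A state $s$ has two transitions to successors $s_1,s_2,s_3$, with probabilities $(0.3,0.3,0.4)$ and $(0.5,0.4,0.1)$. A state $r$ has these two and also $(0.4,0.3,0.3)$. If the successors are absorbing, a path formula has probability $0$ or $1$ in each of them, and the extra transition never does better than both others. If the successors can move on, a formula may have probabilities $(0.6,0,0.4)$ in them. The extra transition then yields $0.36$ against $0.34$. Thus equivalence depends on which numbers occur as probabilities of formulas in the successors. These sets of numbers are usually infinite and may have infinitely many gaps.

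Our contributions, all for finite PAs with rational probabilities, are the following.
\begin{itemize}
\item A decision procedure for \PCTLS{} equivalence when every transition leaving a nondeterministic state has at most two outcomes (Theorem~\ref{thm:two}). The biases, the cycles and the number of transitions per state are unrestricted.
\item A matching negative result for three outcomes (Theorem~\ref{thm:three}). The two states to be compared have the shape of $s$ and $r$ above.
\item An impossibility theorem for all intermediate relations (Theorem~\ref{thm:sep}). Since \PCTLS{} equivalence is strictly finer than \PCTL{} equivalence, one could hope for an algorithm that merges at least what the first allows and at most what the second allows. On general PAs there is none. Nor can the size of the minimal quotient be approached within any bound (Corollary~\ref{cor:min}).
\end{itemize}

\paragraph{Organization of the paper.}
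Section~\ref{sec:pre} fixes notation. Section~\ref{sec:pa} recalls the model and the logics, and describes \PCTLS{} equivalence by a one-step condition. Sections~\ref{sec:two} and~\ref{sec:three} treat two and three outcomes, and Section~\ref{sec:sep} treats intermediate relations. Earlier work is discussed in Section~\ref{sec:rel}, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\paragraph{Distributions.}
All distributions have finite support and rational probabilities. The elements of the support are the \emph{outcomes}. A distribution with one outcome is \emph{Dirac}. We write $\mu\cdot x=\sum_t\mu(t)x_t$, and $\overline X$ for the topological closure of a set $X$ of reals.

\paragraph{Counter machines.}
A \emph{machine} has two counters, both initially zero, and finitely many control states. These include an initial state $q_0$ and a different halting state $q_h$. Every control state other than $q_h$ carries one instruction, which is either ``increment counter $j$ and go to $q'$'' or ``if counter $j$ is zero go to $q'$, else decrement it and go to $q''$''. We may assume that a machine empties its counters before halting. The set of machines that do not halt is not recursively enumerable~\cite{Minsky}.

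\paragraph{Real arithmetic.}
We use Tarski's theorem that the first-order theory of the ordered field of reals is decidable~\cite{Tarski}.

\section{Probabilistic automata, \PCTLS{} and value bisimulations}\label{sec:pa}

\subsection{Probabilistic automata}

\begin{defi}
A \emph{PA} consists of a finite set $S$ of states, an initial state, a labeling of states by sets of atomic propositions, and a finite set of transitions $s\to\mu$, where $\mu$ is a distribution on $S$. Every state has at least one transition, and it is \emph{nondeterministic} if it has several. A PA has \emph{width at most $k$} if every transition of a nondeterministic state has at most $k$ outcomes.
\end{defi}

Alternating automata have width at most one. PAs in which all transitions have at most two outcomes have width at most two, and they are closed under interleaving.

A scheduler $\sigma$ maps each finite path to a probability vector over the transitions of its last state. Together with a state $s$ it induces a measure $\Prob_{\sigma,s}$ on infinite paths. For a Borel set $E$ of paths let $\Val_s(E)=\sup_\sigma\Prob_{\sigma,s}(E)$. For $x\in[0,\infty)^S$ let
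\[ H_s(x)=\max_{s\to\mu}\mu\cdot x . \]
The map $H_s$ is continuous, monotone and positively homogeneous, and it commutes with adding a constant to all coordinates. If membership in $E$ depends on a prefix of bounded length, then
\begin{equation}\label{eq:bellman}
\Val_s(E)=H_s(x),\qquad\text{where } x_t=\Val_t(\{\omega\mid s\omega\in E\}).
\end{equation}

\subsection{The logics}

State and path formulas of \PCTLS{} are given by
\[
\varphi::=a\mid\varphi\wedge\varphi\mid\neg\varphi\mid\mathcal P_{\bowtie q}(\psi),\qquad
\psi::=\varphi\mid\psi\wedge\psi\mid\neg\psi\mid\X\psi\mid\psi\U\psi ,
\]
where ${\bowtie}\in\{<,\le,\ge,>\}$. A state $s$ satisfies $\mathcal P_{\bowtie q}(\psi)$ if $\Prob_{\sigma,s}(\psi)\bowtie q$ for all schedulers $\sigma$. Both the supremum and the infimum of this probability are attained~\cite{BdA,BK}. In \PCTL{} the path formulas are $\X\varphi$, $\varphi\U\varphi$ and $\varphi\U^{\le n}\varphi$. The logic $\PCTL^*_{\setminus\X}$ is \PCTLS{} without $\X$. We write $s\sim_{\mathcal L}r$ if $s$ and $r$ satisfy the same state formulas of $\mathcal L$, and we compare two PAs through their initial states. We have ${\sim_{\mathsf P}}\subseteq{\sim_{\PCTLS}}\subseteq{\sim_{\PCTL}}$, and both inclusions can be strict~\cite{SZGN}.

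\subsection{Value bisimulation}

Given an equivalence $\R$ on $S$, we regard a vector indexed by $S/\R$ as a vector indexed by $S$ that is constant on classes.

\begin{defi}
An equivalence $\R$ that relates only equally labeled states is a \emph{value bisimulation} if there are sets $\{0,1\}\subseteq X_C\subseteq[0,1]$, one for each class $C$, such that
\[ H_s(x)=H_r(x)\in X_C\qquad\text{for all classes $C$, all $s,r\in C$ and all } x\in\textstyle\prod_D X_D . \]
\end{defi}

\begin{thm}\label{thm:value}
$\sim_{\PCTLS}$ is the largest value bisimulation.
\end{thm}

\begin{proof}
Identify a set $E\subseteq(S/\R)^\omega$ with the set of paths whose sequence of classes lies in $E$. Say that $E$ has \emph{depth} $n$ if membership depends only on the first $n$ letters.

Let $\R$ be a value bisimulation. By~\eqref{eq:bellman} and induction on the depth, if $E$ has finite depth then $\Val_s(E)$ depends only on the class $C$ of $s$ and lies in $X_C$.

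A closed set $E$ is a decreasing intersection of sets $E_n$ of finite depth. Let $c=\inf_n\Val_s(E_n)$. The schedulers form a compact product of simplices, on which $\Prob_{\sigma,s}(E_n)$ is continuous. Hence the sets $\{\sigma\mid\Prob_{\sigma,s}(E_n)\ge c\}$ are closed, nonempty and decreasing. They have a common element, so $\Val_s(E)=c$. For a Borel set $E$, inner regularity shows that $\Val_s(E)$ is the supremum of $\Val_s(F)$ over closed $F\subseteq E$.

Related states therefore have the same value for every Borel set of class sequences and for its complement. Since extreme probabilities of path formulas are attained, induction on formulas shows that each state formula defines a union of classes. Thus $\R\subseteq{\sim_{\PCTLS}}$.

Conversely, let $\R={\sim_{\PCTLS}}$. Every class is defined by a state formula, so every set $E$ of finite depth is defined by a path formula. Hence $\Val_s(E)$ is the same for all $s$ in a class $C$. Let $X_C$ be the set of these values. Given $x\in\prod_DX_D$, choose sets $E_D$ of finite depth with value $x_D$ in $D$. Let $E$ consist of the sequences $CD\omega$ with $D\omega\in E_D$. Then $H_s(x)=\Val_s(E)$ for all $s$ by~\eqref{eq:bellman}, as required.
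\end{proof}

The \emph{quotient} by $\R$ has the classes as states, and each class takes the label and transitions of a chosen representative. If $\R$ is a value bisimulation, the quotient is \PCTLS{} equivalent to the original PA. Indeed, adjoining to each class its state in the quotient gives a value bisimulation on the disjoint union.

\subsection{Values and losses}

\begin{defi}
A family $(X_t)_{t\in S}$ of subsets of $[0,\infty)$ is \emph{stable} if $H_t(x)\in X_t$ for all $t$ and all $x\in\prod_vX_v$. The \emph{value sets} $V_t$ form the least stable family with $0,1\in V_t$ for all $t$. The \emph{losses} of $t$ are the numbers $1-x$ with $x\in V_t$. A \emph{loss vector} chooses one loss for each state.
\end{defi}

So losses are generated from $0$ and $1$ by the maps $y\mapsto\min_{t\to\mu}\mu\cdot y$. An absorbing state has only the losses $0$ and $1$. The coordinates of a loss vector are chosen independently, because a path formula can ask a different question in each successor.

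\begin{lem}\label{lem:test}
Take a PA whose states have distinct labels. Add states $r_1,\dots,r_N$ with a common fresh label, all of whose transitions lead to old states. Then $r_1,\dots,r_N$ are all \PCTLS{} equivalent iff, for every loss vector $y$ of the old PA, $\min_{r_i\to\mu}\mu\cdot y$ does not depend on $i$.
\end{lem}

\begin{proof}
By Theorem~\ref{thm:value}, they are equivalent iff identifying them, and nothing else, is a value bisimulation. Any family $X$ showing this contains the value sets of the old states, so the condition is necessary. If it holds, take $X_t=V_t$ for old states and $[0,1]$ for the new class.
\end{proof}

\section{Two outcomes: a decision procedure}\label{sec:two}

This section proves our positive result.

\begin{thm}\label{thm:two}
On PAs of width at most two, $\sim_{\PCTLS}$ is decidable. Hence the minimal \PCTLS{} quotient is computable.
\end{thm}

The next example shows that on this class the equivalence differs from bisimilarity and depends on arithmetic properties of the probabilities.

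\begin{exa}\label{ex:coins}
Let $u,w,\bot$ have distinct labels, with $\bot$ absorbing. State $u$ has a Dirac transition to $\bot$ and the transition $\lambda_1u+(1-\lambda_1)\bot$, so $V_u=\{0\}\cup\{\lambda_1^i\mid i\ge0\}$. State $w$ is defined in the same way with $\lambda_2$. Let $s$ have a Dirac transition to $u$ and the transition $0.95w+0.05\bot$. Let $r$, labeled like $s$, have in addition $0.5u+0.5w$. Then $s\not\sim_{\mathsf P}r$.

By Lemma~\ref{lem:test}, the states are \PCTLS{} equivalent iff no quotient $\lambda_1^i/\lambda_2^j$ lies in $(0.9,1)$. This holds for $(\lambda_1,\lambda_2)=(1/2,1/4)$. It fails for $(1/2,1/3)$, since $2^{-8}/3^{-5}=243/256$.
\end{exa}

\subsection{Ratios of values}

Fix a PA of any width, states $u,w$, and rationals $0<\alpha<\beta$. Call a pair $(a,b)$ of nonnegative reals a \emph{witness} if $\alpha b<a<\beta b$. Witnesses form an open set that is invariant under positive scaling.

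\begin{thm}\label{thm:ratio}
It is decidable whether $V_u\times V_w$ contains a witness.
\end{thm}

The idea is to fill all gaps of the value sets that are too short to matter. We do this once at ordinary scale and once in the limit near zero, where the sets become periodic under scaling. Both results have descriptions of bounded size.

Delete all states reachable from neither $u$ nor $w$. Draw an edge from $t$ to $v$ of weight $p(t,v)=\max_{t\to\mu}\mu(v)$ whenever this number is positive. The weight of a walk is the product of its edge weights. We have $H_t(x)\ge p(t,v)x_v$, with equality if the other coordinates vanish. Hence
\begin{equation}\label{eq:edge}
p(t,v)\,V_v\subseteq V_t .
\end{equation}
A simple cycle is \emph{leaking} if its weight is less than $1$. Let $Z$ be the set of states on leaking cycles; we say that these states, too, reach $Z$. Let $p$ be the least edge weight and put $\delta=p^{|S|}$.

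Every value has a finite \emph{derivation}. This is a tree of states with values, in which each leaf has value $0$ or $1$, and each inner node with state $t$ has one child per successor and applies $H_t$ to their values. A derivation is \emph{covered} if every path from the root to a leaf of value $1$ meets $Z$ at a node other than the root.

\begin{lem}\label{lem:cover}
A derivation that is not covered has value at least $\delta$. In particular, if $t$ does not reach $Z$, then all positive elements of $V_t$ are at least $\delta$.
\end{lem}

\begin{proof}
Take a path to a leaf of value $1$ that avoids $Z$ after the root. The value at the root is at least the weight of this path. After its first edge, all simple cycles on the path have weight $1$. Removing them leaves at most $|S|$ edges in total.
\end{proof}

Call a witness \emph{large} if $\max(a,b)\ge\delta$. We distinguish three cases. They can be told apart effectively, since multiplicative dependence of rationals can be read off their prime factorizations.

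\begin{enumerate}
\item[(A)] One of $u,w$ does not reach $Z$. By Lemma~\ref{lem:cover}, every witness in $V_u\times V_w$ is large.
\item[(B)] There are leaking cycles reachable from $u$ and from $w$, respectively, whose weights $\lambda_1,\lambda_2$ have $\log\lambda_1/\log\lambda_2$ irrational. By~\eqref{eq:edge} there are $c,c'>0$ with $c\lambda_1^i\in V_u$ and $c'\lambda_2^j\in V_w$ for all $i,j\ge0$. Their quotients are dense in $(0,\infty)$, so there is a witness.
\item[(C)] Otherwise the weights of all leaking cycles are multiplicatively dependent. Compute a rational $\lambda<1$ that is a positive integer power of each of them. By~\eqref{eq:edge}, $\lambda V_t\subseteq V_t$ for all $t\in Z$.
\end{enumerate}

\subsection{Filling gaps}

Fix a rational $\theta$ with $1<\theta<\beta/\alpha$. Put $\delta_0=\delta\min(1,\alpha,1/\beta)$ and $\eta=(1-1/\theta)\delta_0$. Both entries of a large witness are at least $\delta_0$. For a closed set $X\subseteq[0,\infty)$ define
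\[
X^{+}=\bigcup\{[l,m]\mid l,m\in X,\ l\le m\le l+\eta\},\qquad
X^{\times}=\bigcup\{[l,m]\mid l,m\in X,\ l\le m\le\theta l\}.
\]
Thus $X^+$ fills the gaps of length at most $\eta$, and $X^\times$ fills the gaps whose endpoints have ratio at most $\theta$. If $\delta_0\le m\le l+\eta$, then $l\ge m/\theta$. Therefore
\begin{equation}\label{eq:fill}
X^+\cap[\delta_0,\infty)\subseteq X^\times .
\end{equation}

\begin{lem}\label{lem:fill}
If $(X_t)$ is a stable family of closed sets, then $(X_t^+)$ and $(X_t^\times)$ are stable. If $X_u^\times\times X_w^\times$ contains a witness, then so does $X_u\times X_w$.
\end{lem}

\begin{proof}
If vectors satisfy $l\le x\le m\le\theta l$, then $H_t(l)\le H_t(x)\le H_t(m)\le\theta H_t(l)$. The same holds with $l+\eta$ in place of $\theta l$. This proves stability.

Let $(a,b)$ be a witness with $a\in[l,m]$ and $b\in[l',m']$, where these are intervals from the definitions of $X_u^\times$ and $X_w^\times$. In the sequence $l/m'\le l/l'\le m/l'$, the first term is below $\beta$ and the last is above $\alpha$. Consecutive terms differ by a factor of at most $\theta<\beta/\alpha$. So the first term above $\alpha$ is below $\beta$.
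\end{proof}

In case (C), fix an integer $K\ge2$ with $\lambda^{K-1}\le(\theta-1)p\lambda$.

\begin{defi}
In case (A), a \emph{certificate} is a family $(B_t)$ satisfying (1) below. In case (C), it is a pair of families $(B_t)$, $(C_t)$ satisfying (1)--(4).
\begin{enumerate}
\item[(1)] Each $B_t\subseteq[0,1]$ contains $0$ and $1$ and is a union of at most $1+1/\eta$ closed intervals. The family is stable, and $B_u\times B_w$ contains no large witness.
\item[(2)] Each $C_t\subseteq[0,\infty)$ satisfies $0\in C_t=\lambda C_t$, and $C_t\cap[\lambda,1]$ is a union of at most $1+\log_\theta(1/\lambda)$ closed intervals. If $t$ does not reach $Z$, then $C_t=\{0\}$.
\item[(3)] $C_u\times C_w$ contains no witness, and $B_t\cap[\delta,1]\subseteq C_t$ for all $t\in Z$.
\item[(4)] For each $t$ we have $H_t(x)\in C_t$ whenever $x\in[0,1]^S$ satisfies the following: $x_v=0$ unless $v$ is a successor of $t$ that reaches $Z$; $\max_vx_v\ge\lambda$; and $x_v\in C_v\cup[0,\lambda^K]$ for all $v$.
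\end{enumerate}
\end{defi}

\begin{lem}\label{lem:cert}
In cases (A) and (C), a certificate exists iff $V_u\times V_w$ contains no witness.
\end{lem}

\begin{proof}
Suppose a certificate exists. By (1), $V_t\subseteq B_t$ for all $t$, so there is no large witness. This settles case (A).

In case (C), the family $(C_t)$ is stable. Indeed, given $t$ and $x\in\prod_vC_v$, set the coordinates of non-successors of $t$ to zero. If a nonzero vector remains, scale it by a power of $\lambda$ and apply (4).

We claim that a derivation with root state $t$ has its value in $C_t$ whenever it is covered or $t\in Z$. We use induction on its height. If it is covered, then either it is a leaf of value $0$, or every immediate subderivation is covered or has its root in $Z$. The claim then follows by stability. If it is not covered and $t\in Z$, its value lies in $B_t\cap[\delta,1]\subseteq C_t$.

By Lemma~\ref{lem:cover} and the claim, $V_t\cap[0,\delta)\subseteq C_t$ for all $t$. So (3) excludes the witnesses that are not large.

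Conversely, suppose $V_u\times V_w$ contains no witness. Passing to closures preserves stability and creates no witness. Put $B_t=(\overline{V_t})^+$. All its gaps are longer than $\eta$, so (1) follows from Lemma~\ref{lem:fill} and~\eqref{eq:fill}. In case (C) put
\[ T_t=\{x\ge0\mid\lambda^nx\in V_t\text{ for all large }n\},\qquad C_t=(\overline{T_t})^\times . \]
By homogeneity, $(T_t)$ is stable, $0\in T_t=\lambda T_t$, and $T_u\times T_w$ contains no witness. If $t\in Z$ then $V_t\subseteq T_t$. By stability, $T_t$ therefore has a positive element whenever $t$ reaches $Z$. For all other $t$ we have $T_t=\{0\}$ by Lemma~\ref{lem:cover}. The endpoints of every gap of $C_t$ have ratio greater than $\theta$, which gives (2). Lemma~\ref{lem:fill} and~\eqref{eq:fill} give (3).

Let $x$ be as in (4). We choose vectors $l,m',m\in\prod_v\overline{T_v}$ as follows. If $x_v\in C_v$, choose $l_v\le x_v\le m_v\le\theta l_v$ and put $m'_v=m_v$. Otherwise $0<x_v\le\lambda^K$ and $v$ reaches $Z$. In that case choose $m_v\in T_v\cap[\lambda^K,\lambda^{K-1}]$ and put $l_v=m'_v=0$. The largest coordinate of $x$ is of the first kind, so $H_t(m')\ge p\lambda$. Hence
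\[ H_t(l)\le H_t(m')\le\theta H_t(l),\qquad H_t(m')\le H_t(m)\le H_t(m')+\lambda^{K-1}\le\theta H_t(m') . \]
The three numbers $H_t(l),H_t(m'),H_t(m)$ lie in $\overline{T_t}$. So $C_t$ contains the interval $[H_t(l),H_t(m)]$, which contains $H_t(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
In case (B) the answer is yes. Otherwise a certificate is described by a computably bounded number of interval endpoints, and we check that its conditions are first-order in these endpoints. This is clear for (1) and (2). In (3) a witness can be scaled so that $b\in[\lambda,1]$. In (4) we have $H_t(x)\in[p\lambda,1]$, and membership of $x_v$ in $C_v$ matters only if $x_v\ge\lambda^K$. So each membership in a set $C_t$ concerns a computably bounded number of its periods and is a finite disjunction. Tarski's theorem now decides whether a certificate exists, and Lemma~\ref{lem:cert} applies.
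\end{proof}

\subsection{Computing the quotient}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Theorem~\ref{thm:value} it suffices to decide, for each of the finitely many equivalences $\R$ that respect labels, whether it is a value bisimulation. Let $V_C$ be the value sets of the quotient by $\R$. Any family showing that $\R$ is a value bisimulation is stable in the quotient, and so contains these sets. Hence $\R$ is a value bisimulation iff $H_s=H_r$ on $\prod_CV_C$ for all related $s,r$.

Suppose one of the two states has a single transition $\mu$. Equality on unit vectors forces $\nu(C)\le\mu(C)$ for every class $C$ and every transition $\nu$ of the other state. Thus all these $\nu$ must agree with $\mu$ on classes. This condition is also sufficient.

Otherwise all transitions of $s$ and $r$ have at most two outcomes. By symmetry it is enough to decide, for each $r\to\mu$, whether $\mu\cdot x>H_s(x)$ for some $x\in\prod_CV_C$. Since $H_s$ is monotone and $0\in V_C$, we may assume that $x$ vanishes outside the classes to which $\mu$ gives positive probability. First test all $0/1$ vectors. If there is only one such class, this decides the question by homogeneity.

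Suppose there are two such classes $u,w$, and no $0/1$ vector is a solution. The nonnegative solutions $(a,b)=(x_u,x_w)$ are defined by finitely many strict homogeneous linear inequalities with rational coefficients. They do not include $(1,0)$, $(0,1)$ or $(1,1)$. So either there are none or, after possibly exchanging $u$ and $w$, they are given by $\alpha b<a<\beta b$ with computable rationals $0\le\alpha<\beta\le1$.

If $\alpha>0$, apply Theorem~\ref{thm:ratio} to the quotient. If $\alpha=0$, we may replace it by $p\beta/2$, where $p$ is the least edge weight. Indeed, a solution has $0<a<\beta$, and a derivation of $a$ yields a walk from $u$ of weight below $\beta$. Its shortest prefix of weight $a'<\beta$ has $a'\ge p\beta$. By~\eqref{eq:edge}, $(a',1)\in V_u\times V_w$.
\end{proof}

For width at most one, unit vectors already force related states to have the same transitions up to $\R$. In that case ${\sim_{\PCTLS}}={\sim_{\mathsf P}}$.

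\section{Three outcomes: undecidability}\label{sec:three}

With three outcomes, a comparison of transitions can test a ratio of \emph{differences} of values. Such a test can detect arbitrarily short gaps.

\begin{thm}\label{thm:three}
$\sim_{\PCTLS}$ is not recursively enumerable on PAs in which every transition has at most three outcomes.
\end{thm}

We build three tracks, one for each counter and one for reference. A loss in a track has the form $\kappa\gamma^k(1+\eta e)$. The exponent $k$ is a counter value, and the digits of $e$ record a sequence of instructions. The final comparison succeeds only if the three records agree all the way back to their initial markers.

In this section and the next, $\top$ and $\bot$ are absorbing states. A \emph{term} $\sum c_u u$ denotes the distribution that gives probability $c_u$ to $u$ and the remainder to $\top$. When $y_\top=0$, its loss is $\sum c_uy_u$. All states have distinct labels unless we say otherwise.

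\subsection{The construction}

Split the instructions of a machine into \emph{rules} $\tau$: one for each increment, and one for each branch of a test. A rule leads from some $q\ne q_h$ to some $q'$. It changes each counter by some $\Delta\in\{-1,0,1\}$, and the rule for a zero branch also \emph{tests} its counter, with $\Delta=0$. Add a third counter, which every rule tests.

Choose distinct rationals $D_\tau$, one for each rule, and $E_1<E_2<E_3$, all in $(0,1)$. The \emph{digits} of track $j\in\{1,2,3\}$ are
\[ \mathcal D_j=\{0,2,E_j\}\cup\{D_\tau,\ D_\tau-1\mid\tau\text{ a rule}\}. \]
For a triple $d$ with $d_1\ne d_3$ let $\rho(d)=(d_2-d_1)/(d_3-d_1)$. We pick $E_2$ last, so that $\rho(d)\ne\rho(E)$ for all such triples $d\in\mathcal D_1\times\mathcal D_2\times\mathcal D_3$ other than $E=(E_1,E_2,E_3)$. This is possible because, for each $d$, the two sides are different affine functions of $E_2$. Choose rationals $0<\alpha<\rho(E)<\beta<1$ such that $[\alpha,\beta]$ contains no other $\rho(d)$. Put
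\[ W=\{y\in\mathbb R^3\mid\alpha(y_3-y_1)<y_2-y_1<\beta(y_3-y_1)\}. \]
The set $W$ is invariant under positive scaling and under adding constants, and its elements satisfy $y_1<y_2<y_3$. Its closure contains no nonconstant triple of digits except $E$.

Choose a positive rational $\gamma\le\min(\alpha,1-\beta)/100$ so small that no point of $W$ is within $2\gamma$, in the maximum norm, of a nonconstant triple of digits other than $E$. Then
\begin{equation}\label{eq:W}
\min(y_2-y_1,\ y_3-y_2)>100\gamma\,(y_3-y_1)\qquad\text{for all } y\in W.
\end{equation}
Put $\eta=\gamma^4$. Let $\kappa_j(q)=2\gamma^2$ if $j=3$ and $q\ne q_h$, and $\kappa_j(q)=\gamma^2$ otherwise.

Besides $\top$ and $\bot$, the PA has the following states.
\begin{itemize}
\item A clock $g$ with the terms $g$ and $\gamma g$. Its losses are $0$ and $\gamma^k$ for $k\ge0$.
\item For each track $j$, a state $(j,\mathrm{in})$ with the terms $\bot$ and $\kappa_j(q_0)(1+\eta E_j)\bot$.
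\item For each track $j$ and rule $\tau$ from $q$ to $q'$, a state $(j,\tau)$. Let $\Delta$ be the change of counter $j$, and put $\kappa=\kappa_j(q)$ and $\kappa'=\kappa_j(q')$. Let $c=\bot$ if $\tau$ tests counter $j$, and $c=g$ otherwise. The terms are
\[ c,\qquad \kappa'(1+2\eta)\,c,\qquad \kappa'\bigl(1+\eta(D_\tau-1)\bigr)\,c+\eta\gamma^{\Delta}\tfrac{\kappa'}{\kappa}\,(j,q). \]
\item For each track $j$ and control state $q$, a state $(j,q)$. It has Dirac transitions to $\bot$, to $(j,\tau)$ for each rule $\tau$ entering $q$, and to $(j,\mathrm{in})$ if $q=q_0$. Its losses are exactly those of these successors.
\end{itemize}
Every transition has at most three outcomes.

\subsection{The losses of a track}

The \emph{codes} of track $j$ are the triples $(q,k,e)$ generated as follows.
\begin{enumerate}
\item[(i)] $(q_0,0,E_j)$ is a code.
\item[(ii)] Let $\tau$ lead from $q$ to $q'$ and change counter $j$ by $\Delta$. Let $k\ge0$, with $k=0$ if $\tau$ tests counter $j$. If $(q,k-\Delta,e)$ is a code, then so is $(q',k,D_\tau+\eta e)$.
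\item[(iii)] For all $q$ and all $k\in\mathbb Z$, the triple $(q,k,e)$ is an \emph{error code} if $e\in\{0,2\}$, or if $e=D_\tau-1+\xi$ for some $\tau$ and $0\le\xi\le2\gamma$. For $j=3$ we allow only $k=0$ and $\xi=0$.
\end{enumerate}
Always $|e|\le2$, and all codes of track $3$ have $k=0$. The last step in generating a code determines its \emph{leading digit}, which is one of $E_j$, $D_\tau$, $0$, $2$ and $D_\tau-1$. It is within $2\gamma$ of $e$. The \emph{size} of a code is $\kappa_j(q)\gamma^k(1+\eta e)$.

\begin{lem}\label{lem:track}
The size of any code $(q,k,e)$ generated by (i) and (ii) alone is a loss of $(j,q)$. Conversely, every loss $y\notin\{0,1\}$ of $(j,q)$ satisfies one of the following.
\begin{enumerate}
\item[(a)] $y\le\gamma$, and $y$ is the size of a code $(q,k,e)$.
\item[(b)] $1-y\in f\gamma^n[1-\gamma,1]$ for some $n\ge3$, where $f=1/2$ if $(j,q)=(3,q_h)$ and $f=1$ otherwise.
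\end{enumerate}
\end{lem}

\begin{proof}
The losses of $(j,\mathrm{in})$ are $0$, $1$ and the size of code (i). We proceed by induction on derivations. Consider a loss of $(j,\tau)$ computed from losses $y_\top$, $y_c$ and a loss $y$ of $(j,q)$. We show that it has the form required for $(j,q')$.

Suppose $y_\top=0$. If $y_c=0$, the result is $0$. Otherwise $y_c=\gamma^k$, where the possible $k$ are exactly those allowed in (ii). The result is then
\[ \kappa'\gamma^k\bigl(1+\eta\min\{2,\ D_\tau-1+\xi\}\bigr)\le\gamma,\qquad\text{where }\xi=\frac{y}{\kappa\gamma^{k-\Delta}} . \]
If $y$ is the size of a code $(q,k',e)$ with $k'=k-\Delta$, then $\xi=1+\eta e$ and we obtain code (ii). This also proves the first assertion. If $y=0$ then $\xi=0$. If $k'>k-\Delta$, which is impossible in track $3$, then $0<\xi\le2\gamma$. In both cases we obtain an error code. In the remaining cases $k'<k-\Delta$ or $y\ge1/2$. Then $\xi\ge1/(4\gamma)\ge3$, and we obtain an error code with $e=2$.

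Suppose $y_\top=1$, so that $\top$ has value $0$. If $y_c=1$, the resulting value is $\gamma^{4+\Delta}(\kappa'/\kappa)(1-y)$. This gives loss $1$ or case (b), because $q\ne q_h$ and $\kappa'/\kappa$ is the factor $f$ of $(j,q')$. Otherwise $c$ has value at least $1-\gamma$, so the Dirac transition is optimal and the loss is $y_c$. If $y_c\ne0$, then $c=g$, $j\le2$ and $y_c=\gamma^k$ with $k\ge1$. This is the size of the error code $(q',k-2,0)$.
\end{proof}

\begin{lem}\label{lem:halt}
The machine halts iff there are losses $y_j$ of $(j,q_h)$ with $(y_1,y_2,y_3)\in W$.
\end{lem}

\begin{proof}
A halting run $\tau_1\dots\tau_n$ yields the codes $(q_h,0,e_j)$ with
\[ e_j=D_{\tau_n}+\eta D_{\tau_{n-1}}+\dots+\eta^{n-1}D_{\tau_1}+\eta^nE_j . \]
Their sizes are losses, and they form a point of $W$ because $E\in W$.

Conversely, let $y\in W$ consist of such losses. We first exclude case (b). Put $v_j=1-y_j$, so that $v_1>v_2>v_3\ge0$. By Lemma~\ref{lem:track}, each of $v_1,v_2$ lies in an interval $\gamma^n[1-\gamma,1]$ with $n\ge0$. By~\eqref{eq:W}, $v_2>100\gamma v_1$, so they have the same $n$. Then $v_1-v_2\le\gamma^{n+1}$, and~\eqref{eq:W} gives $v_1-v_3<\gamma^n/100$. Hence $0.9\gamma^n<v_3<\gamma^n$, which is incompatible with the factor $1/2$ in (b). So $y_3$ is the size of a code $(q_h,0,e_3)$.

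Next, $100\gamma y_3<y_2<y_3$ by~\eqref{eq:W}, so $y_2$ is the size of a code $(q_h,0,e_2)$. Then $y_3-y_2\le4\gamma^6$, and~\eqref{eq:W} gives $y_3-y_1<\gamma^5$. So $y_1$ is the size of a code $(q_h,0,e_1)$. By invariance, $(e_1,e_2,e_3)\in W$.

It remains to prove the following claim: if $(q_j,k_j,e_j)$ are codes of the three tracks and $(e_1,e_2,e_3)\in W$, then $q_1=q_2=q_3$ and the machine reaches the configuration $(q_1,k_1,k_2)$. We use induction on the generation of the codes. By the choice of $\gamma$, the leading digits either form $E$ or are all equal.
\begin{itemize}
\item If they form $E$, the codes describe the initial configuration.
\item If all are $0$ or all are $2$, then $e_1=e_3$. If all are $D_\tau-1$, then $e_3\le e_1$, since $\xi=0$ in track $3$. Both contradict membership in $W$.
\item If all are $D_\tau$, then the three codes arise by (ii) with the same rule. The last entries of the preceding codes again form a point of $W$, so they describe a reachable configuration. The conditions in (ii) say that $\tau$ applies to it.\qedhere
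\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $\mu_0$ be uniform on the three states $(j,q_h)$. The linear forms
\[ L_1=(y_2-y_1)-\alpha(y_3-y_1),\qquad L_2=\beta(y_3-y_1)-(y_2-y_1) \]
have coefficients in $[-1,1]$ that sum to zero. Identifying a form with its coefficient vector, $\mu_i=\mu_0+L_i/4$ is a distribution. Add states $s$ and $r$ with a common fresh label. Give $s$ the transitions $\mu_1,\mu_2$, and give $r$ the transitions $\mu_0,\mu_1,\mu_2$. The two minima in Lemma~\ref{lem:test} differ iff $L_1(y)>0$ and $L_2(y)>0$, that is, iff $y\in W$. By Lemma~\ref{lem:halt}, $s\sim_{\PCTLS}r$ iff the machine does not halt.
\end{proof}

\section{Between \PCTLS{} and \PCTL{} equivalence}\label{sec:sep}

The distinguishing formulas of Section~\ref{sec:three} describe an entire computation. We now build automata in which a single deadline detects halting, while no \PCTLS{} formula detects anything if the machine does not halt.

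\begin{thm}\label{thm:sep}
From a machine and $N\ge2$ one can compute a PA with $11+N$ states, including $r_1,\dots,r_N$, and with at most eight outcomes per transition, such that the following hold.
\begin{enumerate}
\item[(1)] If the machine does not halt, then $r_1,\dots,r_N$ are \PCTLS{} equivalent.
\item[(2)] If it halts, then for some $n$ the maximal probabilities of reaching $\top$ within $n$ steps from $r_1,\dots,r_N$ are pairwise different. In particular, no two of these states are \PCTL{} equivalent.
\end{enumerate}
\end{thm}

We first simulate the machine by iterated averaging. We then make the iterates appear as endpoints of gaps in the sets of losses, so that no formula can improve on them slightly.

\subsection{Simulation by averaging}

\begin{lem}\label{lem:avg}
From a machine one can compute finite nonempty sets $\Pi_1,\dots,\Pi_6$ of distributions on $\{1,\dots,6\}$ and a vector $d_0\in\mathbb Q^6$ with the following properties. The sequence defined by $d_{k+1}(i)=\min_{\pi\in\Pi_i}\pi\cdot d_k$ stays in $[1/16,1/4]^6$, and $d_k(1)<1/8$ for some $k$ iff the machine halts.
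\end{lem}

\begin{proof}
We execute each instruction by a sweep over a word. A \emph{position} is a triple $(q,u,v)$ with $u,v\in\{1,2\}^*$, where $q$ is a control state or a barred copy of one. Counter $j$ is the number of letters $j$ in $uv$. We start in $q_0$ with empty words. A step moves the first letter of $u$ to the front of $v$, with two exceptions.
\begin{itemize}
\item If $q$ carries a test of counter $j$ and the letter is $j$, the letter is deleted. Control passes to the barred copy of the nonzero branch.
\item If $u$ is empty, then $v$ becomes the new $u$, and the new $v$ is empty. Control passes from $\bar q$ to $q$, and from a test to its zero branch. From an increment of counter $j$ it passes to the next control state, and $j$ is put in front of the new $u$. In $q_h$ it stays.
\end{itemize}
This process reaches $q_h$ iff the machine halts.

Number the barred and unbarred control states $0,\dots,m-1$, with $q_h=0$. For an integer $B\ge8$, to be fixed below, encode the empty word by $0$ and put $\langle au\rangle=a+\langle u\rangle/B$. All encodings lie in $[0,3)$. Represent a position by $x=3q+\langle u\rangle$ and $y=\langle v\rangle$. Then $b=\lfloor x\rfloor$ determines $q$ and the first letter of $u$, if there is one, and $0\le x-b\le3/8$. The next position is
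\[ T_b(x,y)=\bigl(B(x-b)+a_by+c_b,\ \ a'_by+c'_b\bigr), \]
with rational coefficients $a_b,a'_b\in[0,1]$ and $c_b,c'_b\in[0,3m]$, for $0\le b<3m$.

Let $\mathcal A$ be the five-dimensional affine space of polynomials $x^2+\operatorname{span}\{1,x,y,xy,y^2\}$. The polynomial $P_1=(x-1)^2-2$ is negative at a position iff $q=q_h$. Being negative somewhere, it lies outside the convex hull of the polynomials $(x-b)^2$ with $0\le b<3m$. So we can compute a simplex in $\mathcal A$ with rational vertices $P_1,\dots,P_6$ that has all these $(x-b)^2$ in its interior. To do so, enclose them in the interior of a simplicial cone with apex $P_1$ and truncate it far from the apex. The simplex does not depend on $B$.

For large $B$ the following two statements hold. The bounds involved are explicit, so a suitable $B$ is computable.
\begin{itemize}
\item $B^{-2}P_i\circ T_b=\sum_j\pi_{i,b}(j)P_j$ for a distribution $\pi_{i,b}$. Indeed, the left side lies in $\mathcal A$, and its coefficients differ from those of $(x-b)^2$ by $O(1/B)$.
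\item At every position and for every $i$, the value $P_i(T_b(x,y))$ is minimized by $b=\lfloor x\rfloor$. For this $b$ it is bounded independently of $B$. For any other $b$ we have $|x-b|\ge5/8$. The first coordinate of $T_b(x,y)$ then has absolute value at least $5B/8-3-3m$, while the second is bounded. So the value tends to infinity with $B$, uniformly in the position.
\end{itemize}

Let $\Pi_i=\{\pi_{i,b}\mid0\le b<3m\}$, and let $(x_k,y_k)$ be the position after $k$ steps. By the two statements, the vectors
\[ d_k(i)=1/8+\varepsilon B^{-2k}P_i(x_k,y_k) \]
satisfy the recurrence for every $\varepsilon>0$. For small rational $\varepsilon$ we have $d_0\in[1/16,1/4]^6$, and the recurrence preserves this cube.
\end{proof}

\subsection{Iterates as endpoints of gaps}

From now on let $\gamma=1/8$. Consider the following map $F$ on nine variables $g,h,z,w_1,\dots,w_6$ with values in $[0,2]\cup\{\infty\}$, where $0\cdot\infty=0$:
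\begin{align*}
F_g&=\min\{1,\ \gamma g\},\qquad\qquad F_h=\min\{1,\ \gamma^2h\},\\
F_z&=\min\{\tfrac98,\ \ \tfrac32\gamma g,\ \ \gamma^2z+\gamma(1-\gamma)g\},\\
F_{w_i}&=\min\{1+d_0(i),\ \ \tfrac32\gamma g,\ \ \gamma w_j\ (1\le j\le6),\ \ \gamma^2\pi\cdot w+\gamma(1-\gamma)g\ (\pi\in\Pi_i)\}.
\end{align*}
Let $x^{(0)}=F(\infty,\dots,\infty)$ and $x^{(k+1)}=F(x^{(k)})$. Lemma~\ref{lem:avg} gives
\begin{equation}\label{eq:dd}
\gamma\,d_{k+1}(i)\le1/32<d_k(j)\qquad\text{for all } i,j,k.
\end{equation}
By induction, using~\eqref{eq:dd} to discard the terms $\gamma w_j$, the coordinates of $x^{(k)}$ are
\begin{equation}\label{eq:orbit}
g=\gamma^k,\qquad h=\gamma^{2k},\qquad z=\gamma^k+\gamma^{2k}/8,\qquad w_i=\gamma^k+\gamma^{2k}d_k(i).
\end{equation}

Define sets $X_t$, each consisting of $0$, $\infty$ and the following numbers, where $k$ and $l$ range over the nonnegative integers.
\begin{itemize}
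\item $X_g$ contains the numbers $\gamma^k$, and $X_h$ the numbers $\gamma^{2k}$.
\item $X_z$ contains the numbers $\gamma^kc$ with $c\in[1-\gamma,1]$, or $c=1+\gamma^k/8$, or $c=1+\gamma^l/2$.
\item $X_{w_i}$ contains all numbers in $[0,2]$ outside the \emph{gaps} $G_k(i)=(\gamma^k,\ \gamma^k+\gamma^{2k}d_k(i))$.
\end{itemize}

\begin{lem}\label{lem:gaps}
$F$ maps $\prod_tX_t$ into itself. If finite elements $g,h,z,w_1$ of the respective sets satisfy
\begin{equation}\label{eq:star}
g<w_1<z<2g\qquad\text{and}\qquad h/16<z-g<h/4,
\end{equation}
then the machine halts.
\end{lem}

\begin{proof}
Invariance is clear for $g$ and $h$. It is also clear for $z$ if $g\in\{0,\infty\}$. For $g=\gamma^k$ we have
\[ F_z=\gamma^{k+1}\min\{3/2,\ 1+\gamma(z/\gamma^k-1)\}. \]
If $z\le\gamma^k$, the minimum lies in $[1-\gamma,1]$. If $z/\gamma^k$ is $1+\gamma^k/8$ or $1+\gamma^l/2$, the minimum is $1+\gamma^{k+1}/8$ or $1+\gamma^{l+1}/2$, respectively. Any other $z\in X_z$ is at least $7\gamma^k$, and then the minimum is $3/2$.

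Now consider $F_{w_i}$. Neither $1+d_0(i)$ nor $\frac32\gamma g$ lies in a gap. If $\gamma w_j\in G_k(i)$, then $k\ge1$ and $w_j\in G_{k-1}(j)$ by~\eqref{eq:dd}, which is excluded. It remains to consider the case where the minimum is strictly smaller than all terms of these three kinds. Then $g=\gamma^k$ for some $k$. With $m=\min_jw_j$ we have
\[ \gamma^2m+\gamma(1-\gamma)g\le F_{w_i}<\gamma m, \]
so $g<m$. Since each $w_j$ avoids $G_k(j)$, it follows that $w_j\ge\gamma^k+\gamma^{2k}d_k(j)$ for all $j$. Therefore
\[ \gamma^{k+1}+\gamma^{2k+2}d_{k+1}(i)\le F_{w_i}<\tfrac32\gamma^{k+1}, \]
and this range meets no gap.

Finally assume~\eqref{eq:star}. Then $g=\gamma^k$ for some $k$, and $z-g$ is $\gamma^{2k}/8$ or $\gamma^{k+l}/2$. The second form is impossible, since $h$ is a power of $\gamma$ and no number $\gamma^n/2$ with $n\in\mathbb Z$ lies in $(1/16,1/4)$. Hence $\gamma^k<w_1<\gamma^k+\gamma^{2k}/8$. As $w_1\notin G_k(1)$, we get $d_k(1)<1/8$.
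\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $4\kappa$ be the least positive coefficient in the nonconstant terms of $F$, so that $\kappa\le1/256$. Take the nine variables as states, together with $\top$ and $\bot$. Each nonconstant term of $F_t$ becomes a transition of $t$. The constant term $c$ becomes the transition $\kappa c\,\bot$.

We claim that every loss of one of the nine states $t$ lies in $\kappa(X_t\setminus\{\infty\})\cup[1/2,1]$. This holds for $0$ and $1$. Consider a loss computed from a vector $y$ with this property.
\begin{itemize}
\item If $y_\top=1$, the result is at least $1/2$, since every transition of $t$ gives $\top$ at least this probability.
\item If $y_\top=y_\bot=0$, the result is $0$.
\item If $y_\top=0$ and $y_\bot=1$, the result is $\kappa F_t(x)$, where $x_u=y_u/\kappa$ if $y_u\le2\kappa$, and $x_u=\infty$ if $y_u\ge1/2$. Indeed, a nonconstant term that involves a loss of at least $1/2$ is at least $2\kappa$, and so exceeds $\kappa c$.
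\end{itemize}
Lemma~\ref{lem:gaps} now proves the claim.

Write $\hat u=y_u-y_\top$, and define the linear forms
\begin{align*}
L_1&=\hat z-\hat w_1, & L_2&=\hat w_1-\hat g, & L_3&=2\hat g-\hat z,\\
L_4&=16(\hat z-\hat g)-\hat h, & L_5&=\hat h-4(\hat z-\hat g), & L_6&=\hat\bot-4\hat z .
\end{align*}
Their coefficients sum to zero and have absolute value at most $16$. Let $\mu_0$ be uniform on $\{g,h,z,w_1,\top,\bot\}$. Add states $r_1,\dots,r_N$ with a common fresh label. Give $r_i$ the transitions $\mu_0+L_j/100$ for $1\le j\le6$, and the transition $\mu_0+\frac iN L_1/100$. For any vector $y$,
\begin{equation}\label{eq:top}
\min_{r_i\to\mu}\mu\cdot y=\mu_0\cdot y+\tfrac1{100}\min\bigl\{\tfrac iNL_1(y),\ L_1(y),\dots,L_6(y)\bigr\}.
\end{equation}

(1) If some $L_j(y)\le0$, then~\eqref{eq:top} does not depend on $i$, because $\frac iNL_1\ge\min(0,L_1)$. Suppose instead that all six forms are positive at a loss vector $y$. Then $\hat g=L_1+L_2+L_3>0$, so $y_\top=0$. Next, $y_g<y_{w_1}<y_z<1/4$, so these three losses are at most $2\kappa$ by the claim. Also $y_h<32\kappa<1/2$. Dividing these four losses by $\kappa$ gives a solution of~\eqref{eq:star}, so the machine halts. Hence (1) follows from Lemma~\ref{lem:test}.

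(2) Let $1-y^{(n)}_t$ be the maximal probability of reaching $\top$ from $t$ within $n$ steps. Then $y^{(0)}_t=1$ for $t\ne\top$. By~\eqref{eq:bellman} and the third case above, $y^{(k+1)}=\kappa x^{(k)}$ on the nine states. Choose $k$ with $d_k(1)<1/8$, and evaluate the forms at $y^{(k+1)}$ in units of $\kappa\gamma^{2k}$. By~\eqref{eq:orbit},
\[ L_1=\tfrac18-d_k(1)\in(0,\tfrac1{16}],\quad L_2=d_k(1)\ge\tfrac1{16},\quad L_3\ge\tfrac78,\quad L_4=1,\quad L_5=\tfrac12,\quad L_6\ge1 . \]
So the minimum on the right of~\eqref{eq:top} is $\frac iNL_1$, which is strictly increasing in $i$. This proves (2) with $n=k+2$.
\end{proof}

\subsection{Consequences and taxonomy}

\begin{cor}\label{cor:between}
Assign to every PA a relation $\asymp$ on its states with ${\sim_{\PCTLS}}\subseteq{\asymp}\subseteq{\sim_{\PCTL}}$. Then $\asymp$ is not recursively enumerable, even on PAs with $13$ states. The same holds with $\PCTL^*_{\setminus\X}$ in place of \PCTL{}, on PAs with $22$ states.
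\end{cor}

\begin{proof}
Take $N=2$. Then $r_1\asymp r_2$ iff the machine does not halt.

For the second statement, make an odd and an even copy of the nine states. Let transitions among them alternate between the copies, and let $r_1,r_2$ lead to the odd copy. The proof of Theorem~\ref{thm:sep} is unchanged. Let $\varphi_0$ define $\{r_1,r_2\}$, let $\varphi_l$ for $l\ge1$ define the copy with the parity of $l$, and let $\varphi_\top$ define $\{\top\}$. On paths from $r_1$ or $r_2$, reaching $\top$ within $n$ steps is then expressed by $\varphi_0\U(\varphi_1\U\cdots(\varphi_{n-1}\U\varphi_\top))$.
\end{proof}

\begin{cor}\label{cor:min}
Let $A$ be an algorithm that maps every PA to a \PCTL{} equivalent PA. For every $N$ there is a PA whose \PCTLS{} quotient has $13$ states, and on which $A$ returns a PA with at least $N$ states.
\end{cor}

\begin{proof}
To the PA of Theorem~\ref{thm:sep} add an initial state with a fresh label and Dirac transitions to all $r_i$. If the machine does not halt, the quotient has $13$ states. If it halts, then by (2) the states $r_i$ satisfy mutually exclusive \PCTL{} formulas $\varphi_i$, which specify their maximal probabilities. The initial state satisfies $\neg\mathcal P_{\le0}(\X\varphi_i)$ for each $i$. So every \PCTL{} equivalent PA has at least $N$ states. If $A$ returned fewer than $N$ states for all machines that do not halt, the size of its output would decide halting.
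\end{proof}

Each $i$-depth relation of~\cite{SZGN} is decidable by exhaustive search. On the PAs of Theorem~\ref{thm:sep}, the states $r_1,r_2$ are related at all depths iff the machine does not halt. So the index at which either chain of~\cite{SZGN} becomes constant has no computable bound. In particular it is not bounded by the number of states, contrary to a remark in the convergence proof in~\cite[Section~4.2]{SZGN}.

Table~\ref{tab} collects our results.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Bound on the width & $\sim_{\PCTLS}$ & Decidable relation between $\sim_{\PCTLS}$ and $\sim_{\PCTL}$\\
\hline
$1$ & equal to $\sim_{\mathsf P}$ & exists\\
$2$ & decidable, coarser than $\sim_{\mathsf P}$ & exists\\
$3$ to $7$ & undecidable & open\\
$8$ or more & undecidable & none\\
\hline
\end{tabular}
\caption{Logical equivalence on finite PAs with rational probabilities.}\label{tab}
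\end{table}

\section{Related work}\label{sec:rel}

The closest work is~\cite{SZGN}, which poses the decision problem. It also reduces \PCTLS{} equivalence to formulas of bounded depth, and Theorem~\ref{thm:value} recasts that characterization in one-step form. Comparing the maps $H_s$ on \emph{all} real vectors gives probabilistic bisimilarity. This is the viewpoint of de Alfaro, Majumdar, Raman and Stoelinga~\cite{AMRS} and of Mio~\cite{Mio}. Comparing them on $0/1$ vectors gives the a priori bisimulation of Tracol, Desharnais and Zhioua~\cite{TDZ}, who report its hardness by a reduction from subset sum. Value bisimulation lies between the two.

For alternating models, logical and behavioural equivalence were matched in the weak setting by Desharnais, Gupta, Jagadeesan and Panangaden~\cite{DGJP}. Chatterjee, de Alfaro, Faella and Legay~\cite{CAFL} showed that without alternation even qualitative logical equivalence requires non-local computation. In continuous time, Song, Zhang and Godskesen~\cite{SZG} proved that CSL equivalence is bisimilarity on a class that includes models with at most two successors per state in total. Our restriction concerns each transition separately, and by Example~\ref{ex:coins} it does not cause such a collapse.

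Balaji, Kiefer, Novotn\'y, P\'erez and Shirmohammadi~\cite{BKNPS} simulate counter programs by value iteration in order to prove EXPTIME-completeness for a given horizon. Their simulation carries a variable offset. Lemma~\ref{lem:avg} follows the same general idea but has no such offset, which we need for the comparison with a fixed threshold. Varonka and Watanabe~\cite{VW} give decidable cases of reachability under Bellman operators. Both papers study a single orbit, whereas Theorem~\ref{thm:sep} has to control the values of all path formulas.

Several standard devices appear in our reductions. We check the two counters of a machine on separate tracks, encode words in orbits of planar piecewise affine maps~\cite{KCG}, and linearize a nearest-point choice by lifting to a parabola~\cite{ES}. Linearized squares also occur in undecidability proofs for probabilistic word automata; see~\cite{Rote}. Those proofs, and the undecidability of trace refinement~\cite{FKS}, rely on states that cannot be observed. In our automata all states except those being compared have distinct labels.

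\section{Conclusion and future work}\label{sec:con}

For finite PAs with rational probabilities, the minimal \PCTLS{} quotient can be computed at width two and cannot be computed at width three. From width eight on, no relation between \PCTLS{} and \PCTL{} equivalence is decidable or has a sound and complete effective proof system.

Three questions remain. Our procedure for width two calls a decision method for real arithmetic on large formulas, and we have not determined the complexity of the problem. We do not know whether \PCTL{} equivalence itself is decidable at width two. Finally, we do not know the least width at which decidable intermediate relations cease to exist; it lies between three and eight.

\begin{thebibliography}{99}
\bibitem{Aziz} A.~Aziz, V.~Singhal, F.~Balarin, R.~Brayton and A.~Sangiovanni-Vincentelli. It usually works: the temporal logic of stochastic systems. In \emph{CAV}, 1995.
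\bibitem{BK} C.~Baier and J.-P.~Katoen. \emph{Principles of Model Checking}. MIT Press, 2008.
\bibitem{BKNPS} N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A.~P\'erez and M.~Shirmohammadi. On the complexity of value iteration. In \emph{ICALP}, 2019. arXiv:1807.04920.
\bibitem{BdA} A.~Bianco and L.~de Alfaro. Model checking of probabilistic and nondeterministic systems. In \emph{FSTTCS}, 1995.
\bibitem{CS} S.~Cattani and R.~Segala. Decision algorithms for probabilistic bisimulation. In \emph{CONCUR}, 2002.
\bibitem{CAFL} K.~Chatterjee, L.~de Alfaro, M.~Faella and A.~Legay. Qualitative logics and equivalences for probabilistic systems. \emph{Log. Methods Comput. Sci.} 5(2), 2009.
\bibitem{AMRS} L.~de Alfaro, R.~Majumdar, V.~Raman and M.~Stoelinga. Game relations and metrics. In \emph{LICS}, 2007.
\bibitem{DGJP} J.~Desharnais, V.~Gupta, R.~Jagadeesan and P.~Panangaden. Weak bisimulation is sound and complete for pCTL$^*$. \emph{Inform. and Comput.} 208(2), 2010.
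\bibitem{ES} H.~Edelsbrunner and R.~Seidel. Voronoi diagrams and arrangements. \emph{Discrete Comput. Geom.} 1, 1986.
\bibitem{FKS} N.~Fijalkow, S.~Kiefer and M.~Shirmohammadi. Trace refinement in labelled Markov decision processes. In \emph{FoSSaCS}, 2016.
\bibitem{HJ} H.~Hansson and B.~Jonsson. A logic for reasoning about time and reliability. \emph{Formal Aspects Comput.} 6(5), 1994.
\bibitem{KCG} P.~Koiran, M.~Cosnard and M.~Garzon. Computability with low-dimensional dynamical systems. \emph{Theoret. Comput. Sci.} 132, 1994.
\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Mio} M.~Mio. Upper-expectation bisimilarity and {\L}ukasiewicz $\mu$-calculus. In \emph{FoSSaCS}, 2014.
\bibitem{Rote} G.~Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.
\bibitem{Segala} R.~Segala. \emph{Modeling and Verification of Randomized Distributed Real-Time Systems}. PhD thesis, MIT, 1995.
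\bibitem{SL} R.~Segala and N.~Lynch. Probabilistic simulations for probabilistic processes. \emph{Nordic J. Comput.} 2(2), 1995.
\bibitem{SZG} L.~Song, L.~Zhang and J.~C.~Godskesen. Bisimulations and logical characterizations on continuous-time Markov decision processes. In \emph{VMCAI}, 2014. arXiv:1204.1848.
\bibitem{SZGN} L.~Song, L.~Zhang, J.~C.~Godskesen and F.~Nielson. Bisimulations meet PCTL equivalences for probabilistic automata. \emph{Log. Methods Comput. Sci.} 9(2:7), 2013. arXiv:1106.2181.
\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{TDZ} M.~Tracol, J.~Desharnais and A.~Zhioua. Computing distances between probabilistic automata. In \emph{QAPL}, 2011. arXiv:1107.1206.
\bibitem{VW} A.~Varonka and K.~Watanabe. On piecewise affine reachability with Bellman operators. arXiv:2502.19923, 2025.
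\end{thebibliography}

\end{document}
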